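# Inferring Register Automata in Polynomial Time by Colliding Data Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The query bounds of the standard black-box learning algorithms for register automata are exponential in the number of registers. We give an algorithm that is polynomial in all parameters for *probe automata*. These are deterministic register automata in which each action is known either to supply values or to be compared with at most one tuple of registers, and in which values may be rearranged but not duplicated. The outcomes of comparisons need not be observable. The algorithm uses membership and equivalence queries and returns the unique smallest probe automaton. It assumes that no counterexample supplies the same value twice, and we show that such counterexamples always exist. Its own tests deliberately make many supplied values equal. For learners whose hypotheses belong to the class being learned, we prove that exponentially many queries are needed if tests may not repeat supplied values, if counterexamples may, or if the model is extended in any one of three ways.

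## 1 Introduction

Register automata describe how passwords, identifiers and buffered messages influence the control flow of a component. Howar, Steffen, Jonsson and Cassel [12] showed how to infer them by active learning. For a canonical automaton with $n$ locations, $t$ transitions and $r$ registers, actions of arity $p$, and counterexamples of length $m$, they bound the number of membership queries by

$$O\big(tnr\cdot(np)^r+(t+nr)\cdot pm\,3^{pm}\big).$$

They single out both exponential factors as critical. The first arises from trying all ways of passing the values of a prefix to a suffix. The second arises from removing accidental equalities from counterexamples, which they observe can usually be avoided when counterexamples are generated.

The first factor looks unavoidable even in simple systems. Suppose that a component stores $r$ values, rearranges them silently, and later asks for all of them. A test that presents them in the wrong order reveals almost nothing about the right one.

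We show that this obstacle can be removed by making values *equal*. If all stored values but one coincide, a test depends only on where the exceptional value is kept, so registers can be located one at a time. Two difficulties stand in the way of this idea. A wrong guess may send the component along an unknown path that imitates the right answer. Moreover, a collision may erase the very behavior that the test is meant to observe. We overcome the first with tests that certify their own path, and the second by locating registers from the end of a suffix backwards.

The method applies to *probe automata* (Definition 1). They include the XMPP model of [12], bounded stacks and queues, and deterministic data-independent systems [13, 19] that do not duplicate values. Call a word *differentiated* if it never supplies the same value twice. Our results are the following.

- Given the division of actions into stores and probes, and differentiated counterexamples, the canonical probe automaton can be learned in time polynomial in $n$, $r$, $p$, $m$ and the number of actions (Theorem 1). Neither exponential factor remains.
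- Learners with hypotheses from the class being learned need $2^{r/2}$ queries in each of five neighboring settings (Theorem 2). In particular, collisions must be allowed in tests and must be restricted in counterexamples.

Thus the algorithm does not cover all register automata, and Theorem 2 explains why.

**Related Work.** The algorithm of [12] rests on the canonical model of [7] and was developed further into $SL^*$ [8] and $SL^\lambda$ [9]. The latter uses $O(t^2n^r+tmn\,m^m)$ membership queries. The recent $SL^\lambda_=$ [10] reduces the number of tests in practice by restricting suffix parameters. The bounds for nominal automata in [16, 20] are also exponential in the number of registers. Balachander et al. [5] obtain polynomial time with additional memorability queries. Their bound is in the size of an automaton whose register order follows a fixed policy, whereas our targets may rearrange registers freely. Grey-box learning [11] obtains data flow by instrumenting the system. We know of no earlier algorithm that infers arbitrary hidden rearrangements of registers with polynomially many membership and equivalence queries.

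Several ingredients are borrowed. We use classification trees [14], the counterexample decomposition of [18], and the division of progress into locations, registers and guards from [12]. Replacing a value by a fresh one to see whether it matters is used in [1, 12], and it resembles the justifying assignments of [4]. Differentiated words are standard in the verification of data-independent systems [6, 19]. Non-injective renamings are used to shrink nominal automata in [17]. The lower bounds use an adversary in the style of [3]. The new ingredient is the method for locating registers in Section 3.1.

*Organization.* Section 2 defines the model. Section 3 develops the algorithm, and Section 4 illustrates it. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Probe automata and differentiated words

Let $D$ be an infinite set of data values, with three distinguished elements $0$, $1$ and $*$. Let $A$ be a finite set of actions of arity at most $p$, where $p\geq1$. It is partitioned into a set $S$ of *stores* and a set $P$ of *probes*. Probes have positive arity. A *word* is a sequence of letters $\alpha(\bar d)$, where $\bar d$ is a tuple over $D$ of the arity of $\alpha$.

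**Definition 1 (Probe automaton).** A probe automaton has a finite set of locations. Each location $l$ has a label $+$ or $-$ and a finite set $X(l)$ of registers. The initial location has no registers. For each location $l$ and each action $\alpha$ with formal parameters $\bar p=p_1,\dots,p_q$, the transitions are as follows.

- If $\alpha$ is a store, there is one unguarded transition. If it leads to $l'$, its assignment is an injective map $X(l')\to X(l)\cup\{p_1,\dots,p_q\}$.
- If $\alpha$ is a probe, there is either one unguarded transition or a *check* $\bar x\in X(l)^q$. A check has a *match* transition with guard $\bar p=\bar x$ and a *mismatch* transition with guard $\bar p\neq\bar x$. In every case, a transition to $l'$ has an injective assignment $X(l')\to X(l)$. □

A *state* is a location together with a valuation of its registers. On each letter the automaton takes the unique enabled transition, and each register of the new location receives the value of its image under the assignment. A word is accepted if its run ends in a location labeled $+$. For a language $\mathcal L$, we write $\mathcal L(w)\in\{+,-\}$ for the label of $w$.

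*Example 1.* In the XMPP fragment of [12], the store $\mathbf{reg}(p_1,p_2)$ puts a name and a password into $x_1$ and $x_2$. The probe $\mathbf{in}(p_1,p_2)$ has the check $(x_1,x_2)$. A match logs the user in, and a mismatch leaves the state unchanged. The store $\mathbf{pw}(p_1)$ overwrites $x_2$. Logging out and deleting the account are stores of arity zero. A word is accepted if the user is logged in at its end. □

An output of register contents can be modeled as a probe whose mismatch leads to a rejecting sink. A message with parameters of both kinds can be split into consecutive actions. Nothing in Definition 1 requires a mismatch to have an immediate effect on acceptance.

A *position* of a word is an occurrence of a parameter of a store. The value at a position is called *stored*, whether or not the automaton keeps it. A word is *differentiated* if its stored values are pairwise distinct. Its probes may repeat values freely.

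An occurrence of a probe *succeeds* in a run if it takes a match transition, and *fails* otherwise. To *blank* it is to replace all its parameters by $*$. The learner never stores $*$, so blank probes fail. An occurrence is *critical* if blanking it changes the label of the word. Since parameters of probes never enter registers, we have the following fact.

**Lemma 1.** In a word that does not store $*$, blanking a failing probe leaves the run unchanged. Hence every critical probe succeeds. □

The next lemma shows that a search for counterexamples loses nothing by always choosing fresh values for stores.

**Lemma 2.** Two probe automata that agree on all differentiated words agree on all words.

*Proof.* Let $V$ be a finite set of variables. A *symbolic state* of either automaton is a location with an injective map from its registers to $V$. Each $c:V\to D$ turns it into a state.

Write $s\approx_k s'$ if, for injective $c$, the two states agree on all differentiated words of length at most $k$ that store no value of $c(V)$. The choice of the injective $c$ is immaterial. We show by induction on $k$ that $s\approx_k s'$ implies agreement under every $c$ on every word of length at most $k$. The case $k=0$ is immediate.

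For a word beginning with a store, add a new variable for each parameter. The two symbolic successors are related by $\approx_{k-1}$, so the induction hypothesis applies.

For a word beginning with a probe, let $s_+,s_-$ and $s'_+,s'_-$ be the match and mismatch successors. Where there is no check, both denote the only successor. Parameters outside $c(V)$ show that $s_-\approx_{k-1}s'_-$.

If both states check the same tuple of variables, then also $s_+\approx_{k-1}s'_+$, and the two checks have the same outcome under every $c$. Otherwise, presenting the tuple checked by $s$, if there is one, shows that $s_+\approx_{k-1}s'_-$. Symmetrically, $s_-\approx_{k-1}s'_+$. All four successors are then related, so the outcomes do not matter. In both cases the induction hypothesis applies.

The lemma is the case of the initial states, with $V=\emptyset$. □

## 3 Active learning of canonical probe automata

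Fix a probe automaton $\mathcal T$ for the unknown language $\mathcal L$. Let it have $n$ locations, each with at most $r$ registers, where $r\geq1$. The learner knows $S$, $P$ and the arities, but neither $n$ nor $r$. As in [2], it asks two kinds of queries.

- A *membership query* returns $\mathcal L(w)$ for any word $w$.
- An *equivalence query* submits a probe automaton $\mathcal H$. The teacher either confirms that $\mathcal H$ recognizes $\mathcal L$ or returns a differentiated word on which they disagree.

By Lemma 2, the teacher can always answer. It may choose adversarially among the differentiated counterexamples.

### 3.1 Locating registers

We need prefixes whose runs do not depend on the choice of stored values. A *script* is a sequence of stores $\alpha$ without values, blank probes $\alpha[*]$, and probes $\alpha[\bar\imath]$, where $\bar\imath$ is a tuple of earlier positions. An *instance* of a script is obtained by giving each position a value other than $*$. The probe $\alpha[\bar\imath]$ then carries the values at $\bar\imath$.

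**Definition 2 (Exact scripts).** We define exact scripts $y$ inductively, together with a location $l(y)$ of $\mathcal T$ and an injective map $\pi_y$ from $X(l(y))$ to the positions of $y$. The empty script is exact and has the initial location. If $y$ is exact, then so are

- $y\alpha$ for every store $\alpha$, and $y\alpha[*]$ for every probe $\alpha$;
- $y\alpha[\bar\imath]$, provided that $\alpha$ has a check $\bar x$ at $l(y)$ with $\pi_y(\bar x)=\bar\imath$.

The new location and map are given by the corresponding transition. This is the match transition in the second case, and the unguarded or mismatch transition in the first. □

*Every* instance of an exact script $y$ leads $\mathcal T$ to $l(y)$, with register $x$ holding the value at position $\pi_y(x)$. This remains true when stored values collide.

The learner will know a list $K$ of distinct positions in the range of $\pi_y$, and will try to extend it. For a tuple $c$ of $|K|$ values, let $y[c]$ be the instance that has $c$ at $K$ and $0$ at all other positions. For $i\notin K$, let $y[c,i]$ be the same instance with $1$ at position $i$.

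**Definition 3 (Locators).** A *locator* consists of a tuple $c$ over $D\setminus\{1,*\}$, a word $v$ that stores neither $1$ nor $*$, and a probe in $v$ that has $1$ among its parameters. This probe is the *pivot*.

A *witness* for $(y,K)$ is a locator together with a position $i\notin K$ such that the pivot is critical in $y[c,i]\,v$. The position $i$ *passes* the locator if, in addition, blanking any one non-blank probe of $v$ before the pivot makes the pivot non-critical. □

Whether $i$ passes can be decided with $O(|v|)$ membership queries. Any witness can be turned into one whose position passes, by *pruning*: as long as some non-blank probe of $v$ before the pivot can be blanked while the pivot stays critical, blank it. Pruning takes $O(|v|^2)$ queries.

**Proposition 1.** Let $y$ be exact, and let $K$ be a list of distinct positions in the range of $\pi_y$. At most one position passes a given locator, and it has the form $\pi_y(x)$. Whether a position passes, and if so the register $x$, depend only on $l(y)$ and the list $\pi_y^{-1}(K)$.

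*Proof.* Suppose that $i$ passes. The pivot is critical, so it succeeds. Every non-blank probe of $v$ before the pivot also succeeds. Otherwise, by Lemma 1, blanking it would change neither of the two runs that show the pivot to be critical.

Blank probes fail, and stores have only one transition. Hence the transitions taken from $l(y)$ up to the pivot are determined by $l(y)$ and $v$. They do not depend on $i$.

Consider the first parameter of the pivot that equals $1$, and the register with which it is compared. Trace that register back along these transitions. Since $v$ does not store $1$, we arrive at a register $x$ of $l(y)$, which again does not depend on $i$. This register holds $1$ after $y[c,i]$, and $i$ is the only position with value $1$. Thus $i=\pi_y(x)$, which proves uniqueness.

Finally, let $x'$ be any register outside $\pi_y^{-1}(K)$. Since $\pi_y$ is injective, the state after $y[c,\pi_y(x')]$ has $c$ in the registers $\pi_y^{-1}(K)$, has $1$ in $x'$, and has $0$ elsewhere. Whether $\pi_y(x')$ passes depends only on this state. □

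It remains to obtain witnesses, which are full of collisions, from differentiated words. Let $\bar y$ be an instance of $y$, and let $\bar yv$ be differentiated. A value is *foreign* if it is stored in $\bar y$ at a position outside $K$. A probe of $v$ is *foreign* if it carries a foreign value.

**Proposition 2.** Let $y$ be exact, and let $\bar yv$ be a differentiated word that contains neither $0$ nor $1$ and does not store $*$. Given a critical foreign probe of $v$, a witness for $(y,K)$ with a suffix of length $|v|$ can be found with $O(|v|^2)$ membership queries.

*Proof.* Take the given probe as the pivot $z$. We proceed in three steps.

*Moving the pivot.* Suppose that a foreign probe $z'$ follows $z$. Write $v^z$, $v^{z'}$ and $v^{zz'}$ for $v$ with the indicated probes blanked.

If $\mathcal L(\bar yv^{z'})\neq\mathcal L(\bar yv^{zz'})$, replace $v$ by $v^{z'}$ and keep the pivot. Otherwise, since $\mathcal L(\bar yv)\neq\mathcal L(\bar yv^z)$, the probe $z'$ is critical in $\bar yv$ or in $\bar yv^z$. Continue with that word and with $z'$ as the pivot.

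Either way the pivot is critical and foreign, and fewer foreign probes follow it. Repeat until none does.

*Pruning.* Prune the probes of $v$ before the pivot. As in Proposition 1, all those that remain non-blank succeed.

*Colliding.* Choose a foreign value of the pivot, and let $i$ be its position. Let $\theta:D\to D$ send this value to $1$, send every other foreign value to $0$, and fix all remaining values. Then $\theta(\bar y)=y[c,i]$, where $c$ lists the values at $K$. The word $\theta(v)$ does not store $1$, because $\bar yv$ is differentiated.

We claim that applying $\theta$ changes no transition in the runs on $\bar yv$ and $\bar yv^z$.

- On $\bar y$, this holds because $y$ is exact.
- In $v$, up to and including the pivot, every probe is blank or succeeds. Blank probes still fail, and any map preserves equalities.
- After the pivot, every value $e$ carried by a probe is neither foreign nor in $\{0,1\}$. Hence $\theta(e)=e$, and $\theta(d)=e$ holds exactly when $d=e$. All comparisons keep their outcomes.

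The pivot is therefore critical in $y[c,i]\,\theta(v)$. □

### 3.2 Hypothesis construction

The learner maintains a binary classification tree, initially a single leaf. An exact script $y$ is *sifted* from the root, starting with the empty list $K$. There are two kinds of inner nodes.

- A *separator* is a pair $(c,v)$ in which $c$ does not contain $*$ and $v$ does not store it. Sifting branches on $\mathcal L(y[c]\,v)$.
- At a *locator*, sifting branches on whether some position passes. If one does, it is appended to $K$.

All scripts that reach a node have lists of the same length, which is the length of the tuple $c$ at that node. Let $K(y)$ be the list with which $y$ reaches its leaf.

The tree grows in two ways.

- **(R1)** Given a witness for $(y,K(y))$, prune it and replace the leaf of $y$ by the resulting locator.
- **(R2)** Given a separator on which two exact scripts in the same leaf differ, replace that leaf by the separator.

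**Lemma 3.** For exact $y$, the list $K(y)$ consists of distinct positions in the range of $\pi_y$. The leaf of $y$ and the list $\pi_y^{-1}(K(y))$ depend only on $l(y)$. Rule (R1) is applied at most $nr$ times, and (R2) at most $n-1$ times.

*Proof.* The first two claims follow by induction along the path from the root. At a locator, use Proposition 1. At a separator, note that the state after $y[c]$ is determined by $l(y)$, $\pi_y^{-1}(K)$ and $c$.

Consequently, each location of $\mathcal T$ that is reached by an exact script has a leaf and a list of at most $r$ registers. Refinement never shortens a list and never merges leaves. Rule (R1) lengthens the list of $l(y)$. Rule (R2) increases the number of leaves occupied by locations of $\mathcal T$. □

The learner also maintains a prefix-closed set $U$ of exact scripts, initially $\{\varepsilon\}$, whose members lie in distinct leaves. By Lemma 3, $|U|\leq n$.

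For some pairs of $u\in U$ and $\alpha\in P$, it has *recorded a check* $\bar\imath$, whose entries belong to $K(u)$. We maintain the invariant that recorded checks are true, meaning that $u\alpha[\bar\imath]$ is exact.

The *extensions* of $u$ are the scripts $u\alpha$ for $\alpha\in S$, the scripts $u\alpha[*]$ for $\alpha\in P$, and the scripts $u\alpha[\bar\imath]$ for recorded checks. All of them are exact. As in [12], two conditions must hold before a hypothesis is built.

*Closedness.* Every extension must lie in the leaf of a member of $U$. An extension that does not is added to $U$.

*Register consistency.* For every extension $y$ of $u$, each position of $u$ that occurs in $K(y)$ must occur in $K(u)$.

Suppose this fails, and let $i$ be the first offending entry of $K(y)$. It passed some locator $(c,v)$, so the pivot is critical in $y[c,i]\,v$. All earlier entries of $K(y)$ belong to $K(u)$ or to the last letter of $y$. This word therefore has the form $u[c',i]\,av$, where $c'$ gives the positions in $K(u)$ the values they have in $y[c,i]$. These values may include $0$, but not $1$ or $*$. The letter $a$ stores neither $1$ nor $*$. We thus have a witness for $(u,K(u))$, and we apply (R1).

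When both conditions hold, the hypothesis $\mathcal H$ is defined as follows.

- Its locations are the members of $U$, with $\varepsilon$ initial. The registers of $u$ are the entries of $K(u)$.
- The label of $u$ is the label in $\mathcal L$ of any instance of $u$.
- Its checks are the recorded ones.
- Each extension $y$ of $u$ gives a transition to the member $u'\in U$ in the leaf of $y$. The $j$th register of $u'$ receives the value of the $j$th entry of $K(y)$.

By register consistency, each such entry is a register of $u$ or a parameter of the store just read. The entries are distinct, so $\mathcal H$ is a probe automaton.

### 3.3 Hypothesis validation

Let $w=a_1\cdots a_h$ be a differentiated counterexample. After renaming, it contains none of $0$, $1$ and $*$.

Suppose that $\mathcal H$ is in location $u_j$ after $j$ letters. Let $\bar u_j$ be the instance of $u_j$ that has the current register values of $\mathcal H$ at $K(u_j)$. Its other positions receive distinct new values, outside $w$ and $\{0,1,*\}$. Put

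$$b_j=\mathcal L(\bar u_j\,a_{j+1}\cdots a_h).$$

All these words are differentiated, because $w$ is and the assignments of $\mathcal H$ are injective. The label $b_0$ is $\mathcal L(w)$, and $b_h$ is the label that $\mathcal H$ gives to $w$. So we can find $j$ with $b_j\neq b_{j+1}$.

Write $u=u_j$, $u'=u_{j+1}$, $a_{j+1}=\alpha(\bar d)$ and $v=a_{j+2}\cdots a_h$. Let $y$ be the extension of $u$ whose transition $\mathcal H$ takes on $a_{j+1}$. We perform the following steps until one of them makes progress.

**A: A missing check.** If $y=u\alpha[*]$, test whether $a_{j+1}$ is critical in $\bar u_ja_{j+1}v$.

If it is, $\mathcal T$ has a check for $\alpha$ at $l(u)$, and the checked registers hold $\bar d$. The values in $\bar d$ occur in $w$, so their positions $\bar\imath$ in $\bar u_j$ belong to $K(u)$. These positions are unique because $\bar u_j$ is differentiated. Hence $u\alpha[\bar\imath]$ is exact. No check was recorded for $(u,\alpha)$: it would have been $\bar\imath$, and $\mathcal H$ would have taken its match transition. We record $\bar\imath$ and stop.

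If it is not critical, let $\bar y$ be $\bar u_j$ followed by the blanked letter. If $y$ is not of the form $u\alpha[*]$, let $\bar y=\bar u_ja_{j+1}$. In both cases $\bar y$ is an instance of $y$ with $\mathcal L(\bar yv)=b_j$. Its values at $K(y)$ are those of $\bar u_{j+1}$ at $K(u')$. Call this tuple $c$.

**B: A missing register.** Blank, one at a time, the probes of $v$ that are foreign with respect to $\bar y$ and $K(y)$. If the label ever changes, we have a critical foreign probe. Proposition 2 then gives a witness for $(y,K(y))$. We apply (R1) and stop.

**C: A missing location.** Otherwise, we obtain a suffix $v^\circ$ without foreign probes such that $\mathcal L(\bar yv^\circ)=b_j$.

Each probe that was blanked carries a value of $w$ that is stored in $\bar y$ and does not occur in $c$. Such a value is stored neither in $\bar u_{j+1}$ nor in $v$. These probes therefore fail in $\bar u_{j+1}v$, and Lemma 1 gives $\mathcal L(\bar u_{j+1}v^\circ)=b_{j+1}$.

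No probe of $v^\circ$ carries $0$, a value stored in $\bar y$ outside $K(y)$, or a value stored in $\bar u_{j+1}$ outside $K(u')$. Replacing these stored values by $0$ changes no comparison in $v^\circ$. Hence

$$\mathcal L(y[c]\,v^\circ)=b_j\neq b_{j+1}=\mathcal L(u'[c]\,v^\circ).$$

Since $y$ and $u'$ lie in the same leaf, we apply (R2) with the separator $(c,v^\circ)$.

This proves the following.

**Proposition 3.** Every differentiated counterexample yields a new true check, an application of (R1), or an application of (R2). □

### 3.4 Correctness and complexity

The algorithm alternates between hypothesis construction and validation until the teacher confirms a hypothesis. Refinement keeps the members of $U$ in distinct leaves and only appends to their lists. All invariants are therefore preserved.

**Theorem 1.** Let $\mathcal L$ be recognized by a probe automaton with $n$ locations and at most $r\geq1$ registers per location. Suppose that the stores and probes are known, and that counterexamples are differentiated and have length at most $m$. Put $M=m+nr$. Then the algorithm learns $\mathcal L$ in deterministic polynomial time, using at most

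$$n\,(r+|P|+1)$$

equivalence queries and

$$O\big(nrM\,(|A|\,n^2p+M)\big)$$

membership queries. Among all probe automata for $\mathcal L$, its output simultaneously minimizes the number of locations, the sum $\sum_l|X(l)|$, and the number of checks. Up to renaming of locations and registers, it is the only one that does so.

*Proof.* At most $n$ scripts enter $U$, and at most $n|P|$ checks are recorded. By Lemma 3, the tree is refined at most $nr+n-1$ times. Hence every construction phase ends, and Proposition 3 gives the bound on equivalence queries.

A suffix taken from a counterexample has length at most $m$. A repair of register consistency prepends one letter to an existing suffix, and there are at most $nr$ repairs. All suffixes thus have length at most $M$.

Altogether $O(n|A|)$ scripts are sifted. Since $U$ is prefix-closed, each has length at most $n$ and hence at most $np$ positions. Storing the results, we evaluate each script at most once at each of the $O(nr)$ nodes, at a cost of $O(npM)$ queries. This gives $O(|A|n^3rpM)$ queries.

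Constructing and pruning witnesses costs $O(nrM^2)$ queries in total. The remaining analysis costs $O(m)$ per counterexample. These terms sum to the stated bound. Apart from asking queries, the algorithm only manipulates polynomially many words of polynomial length.

The algorithm never refers to $\mathcal T$, so our analysis holds for *every* probe automaton $\mathcal T$ that recognizes $\mathcal L$. By Lemma 3, the map $u\mapsto l(u)$ is injective on $U$, and $\pi_u^{-1}$ embeds $K(u)$ into $X(l(u))$. Every recorded check is a check of $\mathcal T$. This proves the three minimality claims.

If $\mathcal T$ attains all three minima, these correspondences are bijections, and they preserve labels and the initial location. Let $y$ be an extension in the leaf of $u'\in U$. Then $l(y)=l(u'')$ for some $u''\in U$. Lemma 3 shows that $u''=u'$, and that $K(y)$ and $K(u')$ denote the same list of registers. So the transitions of $\mathcal H$ and $\mathcal T$ correspond as well. □

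## 4 Example application

Consider Example 1. The first hypothesis rejects everything, and the teacher may return $\mathbf{reg}(a,b)\,\mathbf{in}(a,b)$. The login is critical and foreign, so step B applies. Colliding turns the word into $\mathbf{reg}(1,0)\,\mathbf{in}(1,0)$ and gives a locator for the name. A later round gives a locator for the password, with $c=(a)$ and suffix $\mathbf{in}(a,1)$.

Once the login check has been recorded, the learner can form the script

$$y=\mathbf{reg}\;\;\mathbf{in}[i_1,i_2]\;\;\mathbf{pw}\;\;\mathbf{out}.$$

Its positions $i_1,i_2,i_3$ are the name, the old password and the new password. The first locator puts $1$ at each of these in turn, with $0$ at the others. Only $i_1$ passes. The second locator keeps $a$ at $i_1$ and tries $i_2$ and $i_3$. Only $i_3$ passes.

For a login with $r$ parameters, the same procedure makes at most $r$ linear scans over the positions. It never enumerates their arrangements.

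A second example shows why the pivot has to move in Proposition 2. An automaton stores pairs $(a_1,b_1),\dots,(a_k,b_k)$ and then reads $k$ probes. The first is compared with $a_1$. For $j>1$, probe $j$ is compared with $a_j$ if the preceding probe succeeded, and with $b_j$ otherwise. The word is accepted if the last probe succeeds.

The first probe can be critical only if $a_j\neq b_j$ for all $j>1$. So no fixed number of exceptional values suffices to observe it. Proposition 2 first locates registers used by later probes. Their values can then be kept apart while the earlier ones are sought.

## 5 Lower bounds

We now change one assumption of Theorem 1 at a time.

- **(a)** Membership queries must be differentiated.
- **(b)** A mismatch transition may store its parameter. Such values count as stored in the definition of differentiated words.
- **(c)** The guards for a probe of arity one may compare its parameter with two registers.
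- **(d)** Assignments need not be injective.
- **(e)** Counterexamples need not be differentiated.

We allow more general hypotheses than these settings require. A deterministic register automaton, with arbitrary assignments, is *$k$-bounded* if

- it has at most $2^k$ locations and at most $2^k$ registers;
- every equality or negated equality in a guard involves a parameter;
- for each location and action, the guards mention at most $k$ registers.

**Theorem 2.** In each of the settings (a)–(e), and for every $k\geq3$, there is a family of targets with $O(k^3)$ locations and $2k$ registers on which every deterministic learner with $k$-bounded hypotheses needs at least $2^k$ queries in the worst case. This holds with counterexamples of length $O(k^3)$. In particular, no deterministic polynomial-time learner exists whose hypotheses belong to the class being learned.

*Proof.* Put $N=3k^3$. Every target first reads a *header*, after which its registers hold pairs $(a_1,b_1),\dots,(a_k,b_k)$. It then reads two bit strings $s,s'\in\{0,1\}^N$, spelled by stores of arity zero. Finally, it reads $k$ probes of arity one, with values $e_1,\dots,e_k$. Words of any other shape are rejected.

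A target has secret vectors $h_1,\dots,h_N\in\mathbb F_2^k$. When the $j$th bit of $s$ or of $s'$ is one, it swaps the two registers in each pair selected by $h_j$. It accepts if every $e_i$ matches the first register of pair $i$. With

$$\sigma=\sum_{j=1}^N(s_j+s'_j)\,h_j,$$

this requires $e_i=a_i$ where $\sigma_i=0$, and $e_i=b_i$ where $\sigma_i=1$.

The headers are as follows. Any violation of their conditions leads to rejection.

- **(a)** Store the $k$ pairs.
- **(b)** For each $i$, store $a_i$. Then read a value that must differ from $a_i$, and store it as $b_i$.
- **(c)** Store the $k$ pairs. Then, for each $i$, read a probe that must equal $a_i$ and differ from $b_i$.
- **(d)** Store one pair $(a,b)$ and copy it into all $k$ pairs.
- **(e)** Store the $k$ pairs. Then read $k^2$ probes, each of which must match $a_g$ for its own secret index $g\in\{1,\dots,k\}$. Do the same for the second components, with another $k^2$ secret indices.

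Choose all secrets independently and uniformly, and call a word *sure* if all targets accept it.

*Claim 1. A word that the learner may query is either sure or accepted with probability at most $2^{-k}$.*

If $s=s'$, then $\sigma=0$. Otherwise $\sigma$ is uniform, and if $a_i\neq b_i$ for all $i$, at most one value of $\sigma$ leads to acceptance.

In (a)–(c), every permitted word with a valid header has $a_i\neq b_i$ for all $i$, so the claim follows. In (d), either the same holds, or $a=b$ and the secrets are irrelevant.

In (e), suppose that the $a_i$ are not all equal. Each of the first $k^2$ probes then matches with probability at most $1-1/k$, independently of the others. All of them match with probability at most $(1-1/k)^{k^2}<2^{-k}$. The same applies to the $b_i$. If both sequences are constant, the secret indices are irrelevant and we argue as in (d). This proves the claim.

Now fix a header that is valid for all targets, has $a_i\neq b_i$ for all $i$, and contains no other values. Choose it differentiated in (a)–(d). In (e), take $a_i=a$ and $b_i=b$ for all $i$. Let $w(s,s')$ consist of this header, the strings $s$ and $s'$, and the probes $e_i=a_i$. This word is sure exactly when $s=s'$. Otherwise it is accepted with probability $2^{-k}$.

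*Claim 2. No $k$-bounded automaton accepts exactly those words $w(s,s')$ with $s=s'$.*

Such an automaton would give a communication protocol for equality. Alice, who knows $s$, runs it on the header and $s$, and sends the location reached. Bob, who knows $s'$, continues the run.

The letters of $s'$ have no parameters, so Bob can follow their transitions without knowing any register values. He keeps track of where each register's content comes from. At each of the $k$ final probes, he needs the values of at most $k$ registers. Each is either a probe value that he knows or the content of a register at the end of Alice's part. In the latter case he names that register with $k$ bits. Alice replies with $k$ bits, which suffice for the at most $2k$ header values and "undefined".

Including the answer, the protocol uses at most $k+2k^3+1<N$ bits. Deterministic protocols for equality of $N$-bit strings need at least $N$ bits [15]. This proves the claim.

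The adversary answers a membership query positively exactly when the word is sure. It answers an equivalence query with a word $w(s,s')$ on which the hypothesis disagrees with being sure. Such a word exists by Claim 2.

Each answer is wrong for at most a $2^{-k}$ fraction of the secrets. After fewer than $2^k$ queries, some target is consistent with all answers, and no hypothesis has been confirmed.

Finally, all compared actions in these families have arity one. Hypotheses of polynomial size from the respective class are therefore $k$-bounded for large $k$. □

## 6 Conclusions

For probe automata with known stores and probes, and with differentiated counterexamples, active learning is polynomial in the number of registers, the arity and the counterexample length. The result is a canonical automaton that is minimal in locations, registers and checks at once.

Equal data values play two opposite roles. When the teacher introduces them, they can conceal data flow at exponential cost. When the learner introduces them, they reduce the search over register arrangements to a sequence of linear scans.

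Two questions remain open. We do not know whether the division into stores and probes can itself be learned efficiently when it depends on the location. Theorem 2 also leaves open whether hypotheses with wider guards, or with comparisons between registers, help in the five settings it considers.
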